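\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\Cand}{\mathcal C}
\newcommand{\Ind}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\cyc}{\operatorname{cycl}}
\newcommand{\SARW}{\textsc{SARW}\xspace}
\newcommand{\LERW}{\textsc{LERW}\xspace}
\newcommand{\REJ}{\textsc{Reject}\xspace}
\newcommand{\KeepFirst}{\textsc{KeepFirst}\xspace}
\newcommand{\Terminate}{\textsc{Terminate}\xspace}

\title{Convergence and ties for iterated autocomplete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The autocomplete model of Duchin and Tapp learns a Markov chain from ranked ballots and generates new ballots by one of five random-walk rules. They proved that iterating this process has acyclic limit points under four of the rules and converges under one. We prove convergence under all five, and we show that the worst-case distance to the limit after $n$ rounds with $m$ candidates has order exactly $n^{-1/(m-1)}$. Convergence is exponential precisely when the limit leaves no pair of candidates tied; otherwise it is no faster than $1/n$. Under four of the rules ties have measure zero, so almost every starting matrix converges exponentially and selects a total order of the candidates. Under the fifth, \KeepFirst, this is false: for all large $m$, a nonempty open set of matrices leads to ties.
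\end{abstract}

\noindent\textbf{Keywords:} Markov models, rankings, iterated retraining

\section{Introduction}

The {\em succession matrix} of a ranked choice election records how often each candidate is ranked directly below each other one. Duchin and Tapp~\cite{DT} use it to generate synthetic ballots, by running the associated random walk and then applying a rule that deals with repeated names. The synthetic ballots have a succession matrix of their own, so the construction can be iterated. Iteration wears away the cycles in the data, and a matrix without cycles defines a partial order on the candidates.

Two questions must be answered before this can be regarded as a way of ordering candidates:
\begin{itemize}
\item Does the iteration converge, and how quickly?
\item Does the limit compare every pair of candidates?
\end{itemize}
We answer both, and show that the speed of convergence detects the answer to the second.

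\subsection{Related work}

Our starting point is \cite[Theorem 9]{DT}, which concerns {\em two-sided} matrices, those for which every candidate can begin and end a ballot. It shows that all limit points of an orbit are acyclic under the rules \Terminate, \SARW, \LERW and \KeepFirst, and that the orbit converges under \Terminate, for which every matrix entry is monotone. Convergence under the other rules is supported there by experiments. For \REJ, \cite[Appendix D.3]{DT} obtains only a weak form of acyclicity, because first-place shares are not known to stay away from zero. No general rate is given. Ties are analyzed for two candidates, where they occur on a hypersurface \cite[Proposition 10]{DT}. We know of no later progress on these questions.

Retraining a model on its own output is widely studied under the name of model collapse~\cite{Shum}. The setting closest to ours is that of Riis~\cite{Riis}, who identifies the fixed points of an $n$-gram recursion with circulations on a de Bruijn graph. Repeated symbols are allowed in that recursion, whereas here it is their suppression that drives the dynamics.

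Several of our tools come from other fields. We pass from a {\L}ojasiewicz-type inequality to a rate in the way that is standard in optimization~\cite{AB}. The use of an invariant volume to exclude attraction goes back to Eshel and Akin~\cite{EA} in evolutionary game theory; see~\cite{Flokas} for a recent extension. Our orbits leave every set of finite invariant volume, so an additional argument is needed. Mooij and Kryven~\cite{MK} prove a statement of the same flavor as our Theorem~\ref{thm:generic}: a symmetric Lotka--Volterra system almost always selects a maximal independent set. Their proof uses unstable eigenvalues, which our fixed points do not have. Lemma~\ref{lem:trap} adapts Hakim's construction of attracting domains for maps tangent to the identity; see \cite[Theorem 7.1]{AR}.

\subsection{Contributions}

We keep the two-sidedness hypothesis of~\cite{DT} and prove the following.
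\begin{enumerate}
\item Under all five rules, every orbit converges to a two-sided acyclic matrix that depends continuously on the starting point. The worst-case rates are exactly $n^{-1/(m-1)}$ for the matrix and $n^{-m/(m-1)}$ for its cyclicity (Theorem~\ref{thm:conv}).
\item An orbit converges exponentially if it has no tie, and no faster than $1/n$ if it has one (Theorem~\ref{thm:gap}).
\item Under \Terminate, \SARW, \LERW and \REJ, ties have measure zero for every number of candidates (Theorem~\ref{thm:generic}).
\item Under \KeepFirst, ties occur on a nonempty open set once there are enough candidates (Theorem~\ref{thm:KF}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelims}

\paragraph{Matrices}
The candidate set is $\Cand=\{1,\dots,m\}$ with $m\ge2$, and $\star$ is a start/stop symbol. We consider row-stochastic matrices $M=(m_{ij})$ on $\Cand\cup\{\star\}$ with zero diagonal, and write $\alpha_i=m_{\star i}$ and $T_i=m_{i\star}$. Such a matrix is {\em two-sided} if all $\alpha_i,T_i>0$, and {\em positive} if all its off-diagonal entries are positive. Let $\M$ be the set of two-sided matrices, and $\M_\epsilon$ the compact subset on which all $\alpha_i,T_i\ge\epsilon$.

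An {\em edge} $e=ij$ is an ordered pair of distinct candidates. We use the edge weights $m_e$ and $\alpha_1,\dots,\alpha_{m-1}$ as coordinates, so that lowering $m_{ij}$ raises $T_i$. A function is {\em regular} if it is rational with a denominator that does not vanish on $\M$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $m$ and $\epsilon$. They may change from line to line.

\paragraph{Cycles}
The weight $w(\gamma)$ of a walk $\gamma$ is the product of its transition probabilities. A {\em cycle} is a simple directed cycle of candidates. Put
\[
\Gamma(M)=\sum_{\text{cycles }Z}w(Z),\qquad h_e=\frac{\partial\Gamma}{\partial m_e}.
\]
Thus $h_{ij}$ is the total weight of the simple candidate paths from $j$ to $i$, and $m_eh_e$ is the total weight of the cycles through $e$. We call $M$ {\em acyclic} if $\Gamma(M)=0$. An acyclic matrix induces a partial order, in which $i\succ j$ when some candidate path from $i$ to $j$ has positive weight. For $0<a<1$, the {\em cyclicity} of~\cite{DT} is $\cyc(M,a)=-\log\det(I-aM|_{\Cand})$.

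\paragraph{Random walks}
For $V\subseteq\Cand$ let $G_V=(I-M|_V)^{-1}$, and let $G=G_\Cand$. A walk from $i$ reaches $j\ne i$ before $\star$ with probability $u_{ij}=G(i,j)/G(j,j)$. It returns to $i$ before $\star$ with probability $r_i=1-1/G(i,i)$. All of these functions are regular.

\paragraph{Ballots}
A {\em ballot} is a nonempty list of distinct candidates. A {\em raw ballot} is the list of candidates in one excursion of the walk from $\star$. The five rules of~\cite{DT} are as follows. \REJ conditions the raw ballot to have no repetition. \Terminate cuts it just before its first repetition. \KeepFirst retains the first occurrence of each name. \LERW erases loops chronologically. Finally, \SARW runs the walk with each step conditioned to avoid the candidates already visited.

Fix a rule $R$, and let $\mu_i'$ be the probability that the generated ballot contains $i$. Place $\star$ at both ends of the ballot. The matrix $M'=\Phi_R(M)$ has as its $(i,j)$ entry the probability that $j$ directly follows $i$, given that $i$ appears. Primes on other quantities denote their values at $M'$. The {\em orbit} of $M$ is $M_n=\Phi_R^n(M)$.

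Every one-name ballot has positive probability, so $\Phi_R$ maps $\M$ into $\M$. If $M$ is acyclic, no repetition occurs, and the Markov property gives $M'=M$.

\section{Properties}\label{sec:properties}

\subsection{Ballot probabilities}

For a ballot $\sigma=(i_1,\dots,i_l)$, let $V_t=\{i_1,\dots,i_t\}$ and $s_t=\sum_{j\in V_t}m_{i_tj}$. Under four of the rules, the probability of $\sigma$ is
\begin{equation}\label{eq:ballots}
w(\star\sigma)\cdot
\begin{cases}
T_{i_l}+s_l&\text{for \Terminate},\\
T_{i_l}\prod_{t}(1-s_t)^{-1}&\text{for \SARW},\\
T_{i_l}/\Pr(\text{the raw ballot has no repetition})&\text{for \REJ},\\
T_{i_l}\prod_t G_{\Cand\setminus V_{t-1}}(i_t,i_t)&\text{for \LERW}.
\end{cases}
\end{equation}
The last line is the usual formula for loop-erased walk \cite[Propositions 3.1 and 3.2]{Lawler}. In each case the second factor is positive and regular, so $m_e'$ is $m_e$ times a positive regular function. We call these four rules {\em multiplicative}, and for them we write
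\[
m_e'=m_e\exp(-g_e),\qquad g_e\text{ smooth on }\M.
\]

Under \KeepFirst, the name following $i$ is the state at which the walk exits the set of names already seen. The probability of $\sigma$ is therefore $\alpha_{i_1}\prod_t\sum_{j\in V_t}G_{V_t}(i_t,j)m_{ji_{t+1}}$, with $i_{l+1}=\star$, which is again regular. Given that the raw ballot visits $i$, call the walk up to and including the first visit its {\em history}, and let $\kappa_i$ be the law of the set $V$ of candidates in the history. Then
\begin{equation}\label{eq:KF}
m'_{ik}=\sum_{\gamma}w(\gamma)\,\kappa_i(\gamma^\circ\subseteq V,\ k\notin V),
\end{equation}
where $\gamma$ runs over walks from $i$ to $k$ and $\gamma^\circ$ is the set of states at intermediate times. In particular, this rule can create new edges.

The next lemma converts identities for acyclic matrices into estimates for all matrices.

\begin{lemma}[Vanishing]\label{lem:vanish}
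Let $\Theta$ be a sum of squarefree monomials in the edge weights. If a smooth function $\phi$ on $\M$ vanishes wherever $\Theta$ does, then $|\phi|\le C\Theta$ on $\M_\epsilon$, with $C$ depending also on $\phi$.
\end{lemma}

\begin{proof}
For a set $S$ of edges, obtain $M_S\in\M_\epsilon$ from $M$ by setting the other edge weights to zero. M\"obius inversion gives $\phi(M)=\sum_S\Delta_S$, where $\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi(M_{S'})$. If $S$ does not contain the variables of any monomial of $\Theta$, every term of $\Delta_S$ is zero. Otherwise, write $\Delta_S$ as the integral of a mixed partial derivative of $\phi$ over $\prod_{e\in S}[0,m_e]$. This gives $|\Delta_S|\le C\prod_{e\in S}m_e\le C\Theta(M)$.
\end{proof}

Taking $\Theta=\Gamma$, we find on $\M_\epsilon$ that
\begin{equation}\label{eq:basic}
\|M'-M\|\le C\Gamma,\qquad u_eh_e\le C\Gamma,\qquad \sum_Z\prod_{e\in Z}u_e\le C\Gamma.
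\end{equation}
Likewise $\cyc(M,a)\asymp\Gamma$ for fixed $a$, since expanding the logarithm in traces gives $\cyc(M,a)\ge a^m\Gamma$.

\subsection{Stopping weights}

The first part of the next proposition is a quantitative version of the argument in \cite[Appendix B]{DT}. The second part removes the obstacle noted there for \REJ.

\begin{proposition}[Gain in stopping weight]\label{prop:stop}
Under each of the five rules, $T_i'\ge T_i$ for all $i$, and $\sum_i(T_i'-T_i)\ge c\Gamma$ on $\M_\epsilon$. An orbit starting in $\M_\epsilon$ remains in $\M_{\epsilon^{m+1}}$.
\end{proposition}

\begin{proof}
Consider \Terminate, \SARW and \KeepFirst. Whatever has happened before $i$ is placed on the ballot, $i$ is last with probability at least $T_i$. Let $Z$ be a cycle containing $ij$. With probability at least $\alpha_jw(Z\setminus ij)$ the walk starts at $j$ and follows $Z$ around to $i$. In that event $i$ is last with probability at least $T_i+m_{ij}$, $T_i/(1-m_{ij})$ and $T_i+m_{ij}T_j$, respectively. Hence $T_i'-T_i\ge\epsilon^2w(Z)$.

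For \LERW and \REJ we claim that
\begin{equation}\label{eq:return}
T_i'\ge T_i/(1-r_i).
\end{equation}
A raw ballot that visits $i$ ends there with probability $T_i/(1-r_i)$. Loop erasure keeps the last name and adds no names, which proves the claim for \LERW. For \REJ, a repetition-free prefix ending at $i$ stops at once with probability $T_i$, and it leads to acceptance with probability at most $1-r_i$. Since $r_i\ge w(Z)$ for each cycle $Z$ through $i$, the first assertion follows for all five rules.

Only \REJ changes the $\alpha_i$. Let $q_i$ be the probability that a raw ballot starting at $i$ has no repetition. Sum the \LERW line of \eqref{eq:ballots} over ballots starting at $i$, and use $1\le G_V(j,j)\le(1-r_j)^{-1}$. The result is $q_i\ge\prod_j(1-r_j)$. Under \REJ we then have, by \eqref{eq:return},
\[
\alpha_i'\ge\alpha_iq_i\ge\alpha_i\prod_jT_j/T_j'.
\]
So $\alpha_i\prod_jT_j$ never decreases along an orbit, and $\alpha_i$ stays at least $\epsilon^{m+1}$.
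\end{proof}

Consequently, estimates that hold on every $\M_\epsilon$ hold uniformly along orbits.

\subsection{Edge weights}

Edge weights need not decrease under iteration, but there is a substitute for monotonicity. Set $v_e=m_e$ for the multiplicative rules and $v_e=u_e$ for \KeepFirst. In both cases $m_e\le v_e\le u_e$.

\begin{proposition}[Erosion]\label{prop:erosion}
Under each of the five rules, on $\M_\epsilon$,
\begin{align}
v_e'&\le(1+C\Gamma)v_e-c\,m_eh_e,\label{eq:upper}\\
m_e'&\ge m_e\exp\bigl(-C(h_e+\Gamma)\bigr).\label{eq:lower}
\end{align}
For the multiplicative rules, moreover,
\begin{equation}\label{eq:g}
c\,h_e-C\Gamma\le g_e\le C(h_e+\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
Let $e=ij$, and suppose first that the rule is multiplicative. If $h_e=\Gamma=0$, then $M$ stays acyclic when $m_e$ is slightly increased, so $g_e=0$ by continuity. Lemma~\ref{lem:vanish} now gives the upper bound in \eqref{eq:g}, and hence \eqref{eq:lower}.

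Let $\sigma$ be a ballot that ends at $i$ and omits $j$. We claim that the generated ballot begins with $\sigma j$ with probability at most $m_{ij}(w(\star\sigma)+C\Gamma)$. For \Terminate the probability is $m_{ij}w(\star\sigma)$. For \SARW it is $m_{ij}$ times $w(\star\sigma)\prod_t(1-s_t)^{-1}$; this function equals $w(\star\sigma)$ on acyclic matrices, so Lemma~\ref{lem:vanish} applies. For \REJ and \LERW, \eqref{eq:ballots} and Lemma~\ref{lem:vanish} show that each ballot has at most $1+C\Gamma$ times its probability as a raw ballot. This proves the claim.

By the same lemma, the sum of $w(\star\sigma)$ over all ballots ending at $i$ is $\mu_i'+O(\Gamma)$. The ballots starting at $j$ contribute $\alpha_jh_{ij}$ to this sum. Therefore
\[
\mu_i'm'_{ij}\le m_{ij}(\mu_i'-\alpha_jh_{ij}+C\Gamma).
\]
Since $\epsilon^2\le\mu_i'\le1$, we get $\exp(-g_e)\le1-ch_e+C\Gamma$, first for $m_e>0$ and then by continuity. This gives \eqref{eq:upper} and the lower bound in \eqref{eq:g}.

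Now take \KeepFirst. By \eqref{eq:KF}, $m'_{ij}\ge m_{ij}\kappa_i(j\notin V)$. The last factor is at least $\alpha_i$, and it equals $1$ when $h_{ij}=0$. Applying Lemma~\ref{lem:vanish} to its logarithm gives \eqref{eq:lower}.

For \eqref{eq:upper}, run an $M$-walk from $i$. Independently draw $V$ from $\kappa_i$, record the state at which the walk exits $V$, and repeat from that state with a fresh set until $\star$ is reached. By the strong Markov property the recorded states form an $M'$-walk, and it can hit $j$ only if the $M$-walk does. With probability at least $\alpha_jh_{ij}\cdot m_{ij}T_j$, the first set contains $j$ and the $M$-walk is $i,j,\star$. In that event only the $M$-walk hits $j$. Hence $u'_{ij}\le u_{ij}-\epsilon^2m_{ij}h_{ij}$.
\end{proof}

\section{Iteration dynamics}\label{sec:iteration}

\subsection{Convergence}

\begin{theorem}[Convergence and sharp rates]\label{thm:conv}
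Let $R$ be any of the five rules and fix $0<a<1$. The orbit of every $M\in\M_\epsilon$ converges to a two-sided acyclic matrix $M_\infty$. Moreover, with $C=C(m,\epsilon,a)$:
\begin{enumerate}
\item For all $n\ge1$,
\[
\|M_n-M_\infty\|\le Cn^{-1/(m-1)},\qquad \cyc(M_n,a)\le Cn^{-m/(m-1)}.
\]
\item The map $M\mapsto M_\infty$ is continuous on $\M$, and $\|M-M_\infty\|\le C\|M-A\|$ for every acyclic matrix $A$.
\item Both rates in (1) are attained, up to constant factors, by the succession matrix of the profile with ballots $(1,2),(2,3),\dots,(m,1)$.
\end{enumerate}
\end{theorem}

The reason for convergence is that each step moves the matrix by $O(\Gamma)$ while raising the bounded sum $\sum_iT_i$ by at least $c\Gamma$. For the rate, we show that the total future movement is controlled by the present weight of the edges that go against any chosen total order. The proof is in Appendix~\ref{app:conv}.

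\subsection{Ties}

\begin{definition}[Ties]
Let $\succ$ be the partial order induced by $M_\infty$. The orbit has a {\em tie} if some edge has positive weight in some $M_n$ but its endpoints are incomparable under $\succ$. Otherwise the orbit is {\em decisive}.
\end{definition}

Thus the orbit of a positive matrix is decisive exactly when $\succ$ is a total order.

\begin{theorem}[Two speeds]\label{thm:gap}
Let $R$ be any of the five rules and let $M$ be two-sided. The following hold with constants depending on $M$.
\begin{enumerate}
\item If the orbit is decisive, then $\|M_n-M_\infty\|\le C\exp(-cn)$. Every edge $ij$ with $i\succ j$ that has positive weight in some $M_n$ also has positive weight in $M_\infty$.
\item If the orbit has a tie, then $\|M_n-M_\infty\|\ge c/n$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the \SARW limit for Pentland Hills computed in \cite[Appendix D.5]{DT}, twenty edges survive, and the edge $6\to5$, of weight about $8\times10^{-10}$, is left undecided. The twenty edges already determine a total order with $6\succ5$. Granting that computation, Theorem~\ref{thm:gap}(1) shows that the remaining edge survives too.
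\end{remark}

How common ties are depends on the rule.

\begin{theorem}[Ties are rare]\label{thm:generic}
Let $R$ be \Terminate, \SARW, \LERW or \REJ, and let $D$ be any set of edges. Among two-sided matrices whose positive-weight edges are exactly $D$, Lebesgue-almost every one has a decisive orbit. In particular, on an open set of full measure among positive matrices, the orbit converges exponentially and the surviving edges are exactly the $\binom m2$ edges of a total order.
\end{theorem}

The multiplicative rules preserve volume in logarithmic coordinates, up to a factor that stays bounded along the whole orbit. Tied orbits move slowly. After discarding their negligible coordinates, we show that they spend a long time in a region of small logarithmic volume, which is possible only for a null set. Details are in Appendix~\ref{app:generic}.

\begin{theorem}[Ties can be robust]\label{thm:KF}
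For all sufficiently large $m$, there is a nonempty open set of positive matrices whose \KeepFirst orbits all have a tie.
\end{theorem}

Under \KeepFirst, some of the weight lost by one edge is passed on to others. In Appendix~\ref{app:KF} we arrange this feedback along a Paley tournament so that it holds the competing edges in a stable balance while they all decay.

\section{Conclusion}

Iterated autocomplete has a well-defined limit under every random-walk rule, and all five rules have the same worst-case rate. Their typical behavior differs: the multiplicative rules almost always produce a total order, while \KeepFirst can fail to do so robustly.

Like \cite[Theorem 9]{DT}, our results concern two-sided matrices and exact ballot distributions; they do not cover retraining on finite samples. The construction for \KeepFirst is asymptotic, and we do not know the smallest number of candidates for which robust ties occur.

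\appendix

\section{Details on convergence}\label{app:conv}

Along an orbit, write $\Gamma_n=\Gamma(M_n)$ and $\rho_n=\sum_{k\ge n}\Gamma_k$.

\subsection{Sharp rates}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Proposition~\ref{prop:stop} gives $\rho_0\le C$. By \eqref{eq:basic} the orbit then has finite length, so it converges. The limit lies in $\M_{\epsilon^{m+1}}$, and it is acyclic because $\Gamma_n\to0$. Summing the same two estimates from time $n$ onward gives
\begin{equation}\label{eq:dist}
\|M_n-M_\infty\|\asymp\rho_n.
\end{equation}

For a total order $\pi$ of the candidates, let $B_\pi$ be the set of edges pointing from a later candidate to an earlier one. Put $b_\pi=\sum_{e\in B_\pi}m_e$ and $\Psi_n=\sum_{e\in B_\pi}v_e(M_n)$. Every cycle meets $B_\pi$, so \eqref{eq:upper} yields
\[
\Psi_{k+1}\le(1+C\Gamma_k)\Psi_k-c\Gamma_k.
\]
Divide by $\prod_{l=n}^{k}(1+C\Gamma_l)$, which is bounded, and sum over $k\ge n$. This gives $\rho_n\le C\Psi_n$. For $e\in B_\pi$ the function $u_e$ vanishes wherever $b_\pi$ does, so Lemma~\ref{lem:vanish} gives
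\begin{equation}\label{eq:feedback}
\rho_n\le C\,b_\pi(M_n)\qquad\text{for every total order }\pi.
\end{equation}

A cycle has at most $m$ edges, so the edges of weight greater than $\Gamma_n^{1/m}$ contain no cycle. Choose $\pi$ so that none of them lies in $B_\pi$. Then \eqref{eq:feedback} becomes
\begin{equation}\label{eq:loj}
\rho_n\le C\,\Gamma_n^{1/m}.
\end{equation}
As long as $\rho_{n+1}>0$, convexity now gives $\rho_{n+1}^{1-m}-\rho_n^{1-m}\ge(m-1)\rho_n^{-m}\Gamma_n\ge c$. Hence $\rho_n\le Cn^{-1/(m-1)}$, which is the first bound in (1).

For $k\le n$, \eqref{eq:upper} gives $m_e(M_n)\le v_e(M_n)\le Cv_e(M_k)\le Cu_e(M_k)$. The last estimate in \eqref{eq:basic} then shows that $\Gamma_n\le C\Gamma_k$. Summing over $n/2\le k\le n$ gives $n\Gamma_n\le C\rho_{\lceil n/2\rceil}$, which proves the second bound.

By (1), the continuous maps $\Phi_R^n$ converge uniformly on each $\M_\epsilon$, so their limit is continuous. Given an acyclic $A$, choose $\pi$ with $b_\pi(A)=0$. Then $b_\pi(M)\le C\|M-A\|$, and (2) follows from \eqref{eq:dist} and \eqref{eq:feedback}.

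For (3), consider the matrices with $\alpha_i=1/m$, $m_{i,i+1}=x$ and $T_i=1-x$, with indices modulo $m$. The given profile has $x=1/2$. Under every rule the generated ballots are arcs of the $m$-cycle, so by symmetry this family is invariant. The parameters $x_n$ are positive, and $\Gamma_n=x_n^m\to0$. By \eqref{eq:basic}, $x_{n+1}\ge x_n-Cx_n^m$. Thus $x_{n+1}^{1-m}-x_n^{1-m}$ is bounded above, and $x_n\ge cn^{-1/(m-1)}$.
\end{proof}

\subsection{The two speeds}

Given a partial order $\succ$, call an edge $ij$ {\em forward} if $i\succ j$, {\em backward} if $j\succ i$, and {\em lateral} otherwise. Transitivity has the following consequence.

\begin{remark}\label{rem:lateral}
If $j\succeq i$, a candidate walk of positive length from $i$ to $j$ has either a backward step or at least two lateral steps. In particular this holds for every cycle.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
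Classify edges by the order of $M_\infty$, and allow constants to depend on $M$. Let $b_n$ be the total weight of the backward edges in $M_n$. A backward edge $e$ has $h_e(M_n)\ge c$ for large $n$, so $b_n\le C\Gamma_n$ for large $n$.

Suppose that the orbit is decisive, and let $\pi$ extend $\succ$. Lateral edges always have weight zero, so $b_\pi(M_n)=b_n$. By \eqref{eq:feedback}, $\rho_n\le C\Gamma_n=C(\rho_n-\rho_{n+1})$ for large $n$. Hence $\rho_n$ decays exponentially.

Conversely, suppose that $\rho_n$ decays exponentially. An edge $e$ that is not backward has $h_e(M_\infty)=0$, so $h_e(M_n)\le C\rho_n$ is summable. By \eqref{eq:lower}, if $e$ ever has positive weight then it has positive weight in the limit. So there is no tie, and (1) is proved.

It remains to show that $\rho_n\ge c/n$ when $\rho_n$ does not decay exponentially. In that case all $\rho_n$ are positive. Lateral edges have weight $O(\rho_n)$ by \eqref{eq:dist}, so Remark~\ref{rem:lateral} gives $\Gamma_n\le C(b_n+\rho_n^2)$. Now let $\Psi_n$ be the sum of $v_e(M_n)$ over backward edges. For large $n$, \eqref{eq:basic} gives $\Psi_n\le C\Gamma_n$, and then \eqref{eq:upper} gives $\Psi_{n+1}\le\Psi_n+C\rho_n^2-cb_n$. Taking $a_n$ to be a suitable constant multiple of $\Psi_n$, we obtain $K\ge1$ such that
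\begin{equation}\label{eq:cone}
0\le a_n\le K\Gamma_n,\qquad \Gamma_n\le a_n-a_{n+1}+K\rho_n^2\qquad\text{for large }n.
\end{equation}

If $2a_n>\rho_n$ for all large $n$, then $\Gamma_n\ge\rho_n/(2K)$ and the decay is exponential. So $2a_n\le\rho_n$ for arbitrarily large $n$. For large $n$ this inequality propagates, because \eqref{eq:cone} gives
\[
\rho_{n+1}-2a_{n+1}\ \ge\ (\rho_n-2a_n)+\Gamma_n-2K\rho_n^2\ \ge\ \frac{\rho_n}{2K}-2K\rho_n^2\ \ge\ 0.
\]
Thus $t_n=\rho_n-a_n$ eventually lies in $[\rho_n/2,\rho_n]$. By \eqref{eq:cone} it satisfies $t_{n+1}\ge t_n-4Kt_n^2$. Hence $1/t_{n+1}-1/t_n\le8K$ for large $n$, and $\rho_n\ge c/n$.
\end{proof}

\section{Details on the rarity of ties}\label{app:generic}

This appendix proves Theorem~\ref{thm:generic}. Its last sentence follows from the first by Theorem~\ref{thm:gap}(1) and the continuity of $M\mapsto M_\infty$.

\subsection{Setup}

Fix a multiplicative rule and write $\Phi=\Phi_R$. Let $X$ be the set of two-sided matrices whose edge weights vanish outside $D$. Its coordinates are the $m_e$ for $e\in D$ together with $\alpha_1,\dots,\alpha_{m-1}$. Denote them all by $x=(x_e)_{e\in\Ind}$, and let $d=|\Ind|$. Then $X$ is relatively open in $[0,\infty)^\Ind$. If we set $h_e=0$ for the $\alpha$-coordinates, then $\Phi(x)_e=x_e\exp(-g_e(x))$ and \eqref{eq:g} hold for all $e\in\Ind$, by Lemma~\ref{lem:vanish}.

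For $F\subseteq\Ind$, let $X_F$ be the set of points of $X$ with support exactly $F$. It is $\Phi$-invariant, and we give it the measure $\lambda_F=\prod_{e\in F}dx_e/x_e$. In logarithmic coordinates, the derivative of $\Phi|_{X_F}$ is the principal submatrix $(I-J)_F$, where
\[
J_{ef}=x_f\,\partial g_e/\partial x_f.
\]

\begin{lemma}[Volume]\label{lem:volume}
On $X\cap\M_\epsilon$ we have $|J_{ef}|\le C(h_e+\Gamma)$ and $\det(I-J)_F=1+O(\Gamma)$. The derivative of $\Phi$ in the coordinates $x$ is invertible at every acyclic point.
\end{lemma}

\begin{proof}
The condition $h_e+\Gamma=0$ depends only on the support of $x$, and it implies $g_e=0$. It therefore implies $J_{ef}=0$, and Lemma~\ref{lem:vanish} gives the first estimate.

At an acyclic point with support $S$, it follows that the rows of $J$ indexed by $S$ vanish. The columns outside $S$ vanish too. So $J$ is strictly block triangular and $\det(I-J)_F=1$. Lemma~\ref{lem:vanish} gives the second estimate.

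At the same point, the $S\times S$ block of the derivative of $\Phi$ is the identity, because $\Phi$ fixes $X_S$ pointwise. In each row $e\notin S$, the only nonzero entry is the diagonal entry $\exp(-g_e)$. Hence the derivative is invertible.
\end{proof}

Fix an acyclic point $p\in X$, and consider boxes $\{x\in[0,\infty)^\Ind:\|x-p\|_\infty<\eta\}$. Choose such a box $U$, contained in some $\M_\epsilon$, on which $\Phi$ is injective, every $\det(I-J)_F$ is at least $1/2$, and the coordinates in the support of $p$ are bounded away from zero.

By \eqref{eq:basic} and \eqref{eq:loj}, the orbit of $x$ stays within $C\Gamma(x)^{1/m}$ of $x$. So there are boxes $U_0\subset U_1\subset U$ about $p$ such that orbits from $U_0$ stay in $U_1$ and orbits from $U_1$ stay in $U$. Since $\sum_n\Gamma_n\le C$, Lemma~\ref{lem:volume} and the change of variables formula give
\begin{equation}\label{eq:volume}
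\lambda_F(\Phi^kW)\ge c\,\lambda_F(W)\qquad\text{for all }k\ge0\text{ and all compact }W\subset U_1\cap X_F.
\end{equation}

For $\delta>0$ define
\[
A=\{x\in U_0:\ x_e\ge\delta\text{ for all }e,\quad \Gamma(\Phi^nx)\ge\delta n^{-m}\text{ for all }n\ge1\}.
\]

\begin{proposition}\label{prop:null}
The set $A$ has measure zero.
\end{proposition}

This implies the theorem. Indeed, countably many boxes $U_0$ cover the acyclic points of $X$. A tied orbit in $X_\Ind$ enters one of them, and it satisfies $\Gamma_n\ge cn^{-m}$ by Theorem~\ref{thm:gap}(2), \eqref{eq:dist} and \eqref{eq:loj}. So it meets one of countably many sets $A$, with $\delta$ rational. Finally, $\Phi$ is rational and its Jacobian determinant is not identically zero, by Lemma~\ref{lem:volume}. It is thus a local diffeomorphism off a null set, and preimages of null sets are null.

\subsection{Proof of Proposition~\ref{prop:null}}

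Constants may now depend on the boxes and on $\delta$, but not on $x\in A$ or on the large integer $t$ introduced below.

\paragraph{Choosing a window}
For $x\in A$ put $x(k)=\Phi^kx$ and $H_e(k)=\sum_{l<k}h_e(x(l))$. Summing \eqref{eq:g} gives
\begin{equation}\label{eq:H}
cH_e(k)-C\le-\log x_e(k)\le CH_e(k)+C.
\end{equation}
Define increasing times $n_0,\dots,n_{d+1}$ and decreasing thresholds $L_0,\dots,L_{d+1}$ by
\[
n_0=t,\qquad n_{j+1}=n_j^{\,d+m+1},\qquad L_j=(\log t)^{d+3-j}.
\]
The $d+2$ sets $F_j(x)=\{e\in\Ind:H_e(n_j)\le L_j\}$ decrease with $j$, so two consecutive ones coincide. Hence $A$ is covered by the at most $(d+1)2^d$ Borel sets
\[
A_{j,F}=\{x\in A:F_j(x)=F_{j+1}(x)=F\}.
\]

Fix a nonempty compact subset $K$ of one of them, and write $n=n_j$, $N=n_{j+1}$ and $L=L_{j+1}$. Note that $\log N=O(\log t)$ and $L\ge(\log t)^2$. For $x\in K$, \eqref{eq:H} gives
\begin{equation}\label{eq:window}
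H_e(N)\le L\quad(e\in F),\qquad x_e(k)\le\chi:=C\exp(-cL\log t)\quad(e\notin F,\ k\ge n).
\end{equation}
For large $t$ the set $F$ must contain the support of $p$. The projection $\Pi$ that sets the coordinates outside $F$ to zero therefore preserves each of our boxes.

\paragraph{Discarding the small coordinates}
For $x\in K$ and $k\ge n$, let $y(k)=\Phi^{k-n}(\Pi x(n))$, a point of $U\cap X_F$. We claim that for large $t$,
\[
\theta_k:=\max_{e\in F}\bigl|\log y_e(k)-\log x_e(k)\bigr|\le1\qquad(n\le k\le N).
\]
We have $\theta_n=0$. Suppose $\theta_k\le1$. Replacing $x(k)$ by $\Pi x(k)$ changes each $g_e$ by $O(\chi)$. The segment from $\Pi x(k)$ to $y(k)$ in logarithmic coordinates lies in $U$, and along it each coordinate is at most three times that of $x(k)$. Since $h_e$ and $\Gamma$ are polynomials with nonnegative coefficients, the bound on $J$ in Lemma~\ref{lem:volume} gives
\[
\theta_{k+1}\le(1+Ca_k)\theta_k+C\chi,\qquad a_k=\Gamma(x(k))+\sum_{e\in F}h_e(x(k)).
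\]
By \eqref{eq:window}, $\sum_{k<N}a_k\le CL$. So if the claim holds up to time $k<N$, then $\theta_{k+1}\le CN\chi\exp(CL)$. This is less than $1$ for large $t$, and the claim follows by induction.

Let $W=\Pi\Phi^nK$, a compact subset of $U_1\cap X_F$. By the claim, \eqref{eq:H} and \eqref{eq:window}, the sets $\Phi^kW$ for $0\le k\le N-n$ all lie in the cube $[\exp(-CL),1]^F$. This cube has $\lambda_F$-measure at most $CL^d$.

\paragraph{Counting overlaps}
On $W$ we have $\Gamma\ge\delta n^{-m}-C\chi\ge\delta n^{-m}/2$. Since $\Gamma$ has bounded sum along orbits, an orbit starting in $W$ visits $W$ at most $Cn^m$ times.

Suppose that $\Phi^{k_1}w_1=\dots=\Phi^{k_s}w_s$, where $w_i\in W$ and $k_1<\dots<k_s$. Injectivity on $U$ gives $w_i=\Phi^{k_s-k_i}w_s$, so the orbit of $w_s$ visits $W$ at least $s$ times. Thus no point lies in more than $Cn^m$ of the sets $\Phi^kW$. Together with \eqref{eq:volume}, this gives
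\[
cN\lambda_F(W)\le\sum_{k=0}^{N-n}\lambda_F(\Phi^kW)\le Cn^mL^d.
\]

Finally, \eqref{eq:H} shows that $\Phi^nK\subseteq W\times[\exp(-Cn),1]^{\Ind\setminus F}$. Using \eqref{eq:volume} once more,
\[
\lambda_\Ind(K)\le C\lambda_\Ind(\Phi^nK)\le Cn^d\lambda_F(W)\le\frac{Cn^{d+m}L^d}{N}=\frac{CL^d}{n}\le\frac{C(\log t)^{d(d+2)}}{t}.
\]
By inner regularity the same bound holds for each $A_{j,F}$, and hence for $A$ with a larger constant. Letting $t\to\infty$ completes the proof.\qed

\section{Details on robust ties for \KeepFirst}\label{app:KF}

This appendix proves Theorem~\ref{thm:KF}. We call a zero of a vector field a {\em sink} if all eigenvalues of the linearization there have negative real part.

\subsection{Reduction to a quadratic vector field}

Fix a two-sided acyclic matrix $p^*$ with induced order $\succ$. Write a nearby matrix as $(p,z,b)$, where $p$ consists of the $\star$ row and the forward weights, $z$ of the lateral weights, and $b$ of the backward weights. We view $z$ as an $m\times m$ matrix. In this appendix $G$ is computed at $p^*$, and $\mu_i$ is the probability that a $p^*$-ballot contains $i$. Constants in this subsection depend on $p^*$.

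For a lateral edge $ik$, define quadratic forms in $z$ by
\begin{equation}\label{eq:Q}
N_{ik}=\frac{(GzG)_{ki}}{\mu_i}\sum_{t\ge0}\ \sum_{j_0\succ\dots\succ j_t=k}z_{ij_0}\,\mu_{j_0}\prod_{s=1}^tp^*_{j_{s-1}j_s}G_{j_{s-1}j_s},
\qquad
Q_{ik}=\sum_jN_{ij}p^*_{jk}-N_{ik},
\end{equation}
where the last sum is over the $j$ for which $ij$ is lateral.

\begin{lemma}[Local form]\label{lem:local}
Near $p^*$, and for a suitable norm on $b$, the \KeepFirst map satisfies
\begin{align*}
p'&=p+O(\|b\|+\|z\|^2),\\
z'&=z+Q(z)+O(\|b\|+\|z\|^3+\|p-p^*\|\,\|z\|^2),\\
\|b'\|&\le(1-c)\|b\|+C\|z\|^3.
\end{align*}
\end{lemma}

\begin{proof}
The first line follows from \eqref{eq:basic} and Remark~\ref{rem:lateral}. For the others, expand \eqref{eq:KF} in powers of $z$ and $b$, by counting lateral and backward steps in $\gamma$ and in the history.

Let $ik$ be backward. When $b=0$, the walk $\gamma$ has at least two lateral steps. Its first step leads to some $j\not\succeq i$, and $j\in V$ forces a further lateral step in the history. So $b'=O(\|z\|^3)$ when $b=0$.

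When $z=0$, the walk $\gamma$ has a backward step. In a term linear in $b$, the history is therefore forward, and every member of $V$ is $\succeq i$. So $\gamma$ begins with a backward edge $ij$ and then moves forward, which gives $j\succeq k$. Thus $\partial b'/\partial b$ at $p^*$ is triangular, with diagonal entries $\kappa_i(k\notin V)$. These lie in $[0,1)$ because $k\succ i$. In some norm this derivative is a strict contraction, and the third line follows by smoothness.

Now let $ik$ be lateral, and take $b=0$. The one-step walk contributes $z_{ik}(1-\kappa_i(k\in V))$. Any longer $\gamma$ contains a lateral step and, as above, forces one in the history. If its first step is forward, it forces two, by Remark~\ref{rem:lateral}. Up to order two we therefore need only the walks $\gamma=(i,j_0,\dots,j_t)$ with $ij_0$ lateral and $j_0\succ\dots\succ j_t=k$. All these $j_s$ are incomparable with $i$.

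A history with just one lateral step has no repetition. If it contains $j_0,\dots,j_s$, it visits them in that order and takes its lateral step after $j_s$. So at $p=p^*$,
\[
\kappa_i(j_0,\dots,j_s\in V)=\mu_i^{-1}\mu_{j_0}G_{j_0j_1}\cdots G_{j_{s-1}j_s}(GzG)_{j_si}+O(\|z\|^2).
\]
For $t\ge1$, the probability in \eqref{eq:KF} is this quantity for $s=t-1$ minus this quantity for $s=t$. Summing over $\gamma$ gives the quadratic term $Q_{ik}$, and the second line follows by smoothness.
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Suppose that the vector field $\zeta+Q(\zeta)$ has a sink $\zeta^*$ with nonnegative coordinates. Then there is a nonempty open set of positive matrices along whose orbits $z\to0$ and $b\to0$.
\end{lemma}

\begin{proof}
Choose an inner product and $\eta>0$ such that $\langle\zeta-\zeta^*,\zeta+Q(\zeta)\rangle\le-c\|\zeta-\zeta^*\|^2$ whenever $\|\zeta-\zeta^*\|\le\eta$. For $n\ge n_0$, let $\mathcal R_n$ be the set of matrices with
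\[
\|p-p^*\|\le2n_0^{-1/2}-n^{-1/2},\qquad \|nz-\zeta^*\|\le\eta,\qquad \|b\|\le n^{-5/2}.
\]
We check that \KeepFirst maps $\mathcal R_n$ into $\mathcal R_{n+1}$ if $n_0$ is large. By Lemma~\ref{lem:local},
\[
\|p'-p\|\le Cn^{-2}\le n^{-1/2}-(n+1)^{-1/2},\qquad \|b'\|\le(1-c)n^{-5/2}+Cn^{-3}\le(n+1)^{-5/2}.
\]
With $\zeta=nz$ and $\zeta'=(n+1)z'$, the same lemma gives $\zeta'=\zeta+\frac1n\bigl(\zeta+Q(\zeta)+O(n_0^{-1/2})\bigr)$. Hence
\[
\|\zeta'-\zeta^*\|^2\le(1-2c/n)\eta^2+Cn_0^{-1/2}/n\le\eta^2.
\]
Finally, $\mathcal R_{n_0}$ is a neighborhood of $(p^*,\zeta^*/n_0,0)$ in $\M$, so it contains a nonempty open set of positive matrices.
\end{proof}

If $\succ$ is not total, all these orbits have a tie. It remains to find a matrix $p^*$ with a non-total order to which Lemma~\ref{lem:trap} applies.

\subsection{The example}

Let $q\equiv3\pmod4$ be a prime. For $r,s\in\mathbb Z/q$, let $S_{rs}$ be the Legendre symbol of $s-r$. The Paley matrix $S$ is skew-symmetric and satisfies $S\mathbf1=0$ and $SS^T=qI-\mathbf1\mathbf1^T$. Its eigenvalues on $\mathbf1^\perp$ are therefore $\pm\ii\sqrt q$.

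We will choose first a small $\theta>0$, then a large $q$, and last a small $\beta>0$. Put
\[
\delta=q^{-2/3},\qquad(\tau_0,\tau_1,\tau_2)=\delta\sqrt q\,(\theta,1,0),\qquad P^k_{rs}=a_k(1+\tau_kS_{rs})\quad(r\ne s,\ k=0,1,2),
\]
and $P^3=0$. The numbers $a_k$ are chosen below and tend to $1$ as $q\to\infty$. Note that $\tau_k\to0$ and $1/q=o(\delta)$.

Take $4q$ candidates $A^0_r,A^1_r,A^2_r,B_r$, ordered by
\[
A_r^0\succ A_r^1\succ A_r^2\succ B_s\qquad(s\ne r).
\]
In $p^*$, give the edges $A^0_rA^1_r$ and $A^1_rA^2_r$ weight $1/2$. For $s\neq r$, give the edge $A^k_rB_s$ weight $\beta(P^k_{rs}-\frac12P^{k+1}_{rs})$, which is positive for large $q$. Then $G(A^k_r,B_s)=\beta P^k_{rs}$.

For $m>4q$, place the remaining candidates in a chain below all the others, with weight $\beta$ on the new covering edges. They are comparable with every candidate and do not enter \eqref{eq:Q}. All other edges have weight zero. Finally take $\alpha_i$ proportional to $1-\sum_{j\in\Cand}p^*_{ji}$, which makes all the $\mu_i$ equal. For small $\beta$, the matrix $p^*$ is two-sided.

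The lateral edges are $B_rA^k_r$ and $B_rB_s$, together with $A^k_rB_r$ and $A^k_rA^j_s$, where $s\ne r$. By \eqref{eq:Q}, row $i$ of $Q(\zeta)$ vanishes when row $i$ of $\zeta$ does. So the field $\zeta+Q(\zeta)$ is tangent to the subspace on which all $A$-rows vanish. On this subspace use the coordinates
\[
\zeta(B_r,A^k_r)=\beta^{-2}x^k_r,\qquad \zeta(B_r,B_s)=y_{rs},
\]
and define
\[
\tilde x^k_r=x^k_r+\tfrac14\tilde x^{k-1}_r,\qquad \omega_{rs}=\sum_{j=0}^2P^j_{sr}x^j_s,\qquad \ell^k_r=\sum_{s\ne r}P^k_{rs}\omega_{rs}.
\]
Here and below, terms with superscript $-1$ are zero. Then
\[
(G\zeta G)(A^k_r,B_r)=\ell^k_r+\beta\sum_{s\ne r}P^k_{rs}y_{sr},\qquad (G\zeta G)(B_s,B_r)=\beta^{-1}\omega_{rs}+y_{sr}.
\]
Substituting in \eqref{eq:Q}, the equation $\dot\zeta=\zeta+Q(\zeta)$ becomes
\begin{align}
\dot x^k_r&=x^k_r-\tilde x^k_r\ell^k_r+\tfrac12\tilde x^{k-1}_r\ell^{k-1}_r+O(\beta),\label{eq:x}\\
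\beta\dot y_{rs}&=-\omega_{rs}y_{rs}+\sum_{k=0}^2\tilde x^k_r\bigl(P^k_{rs}-\tfrac12P^{k+1}_{rs}\bigr)\bigl(\ell^k_r-P^k_{rs}\omega_{rs}\bigr)+O(\beta).\label{eq:y}
\end{align}
Each $O(\beta)$ stands for $\beta$ times a polynomial in $x,y,\beta$.

\begin{lemma}[A stable balance]\label{lem:core}
For suitable $\theta$, $q$ and $a_k$, the system \eqref{eq:x} with $\beta=0$ has a sink at $x^k_r=(4\delta)^{2-k}/(q-1)$.
\end{lemma}

\begin{proof}
All asymptotics in this proof are as $q\to\infty$ with $\theta$ fixed. For $r\ne s$ we have $P^k_{rs}P^j_{sr}=a_ka_j(1-\tau_k\tau_j+(\tau_k-\tau_j)S_{rs})$. As vectors indexed by $r$, therefore,
\begin{equation}\label{eq:ell}
\ell^k=\sum_{j=0}^2a_ka_j\Bigl[(1-\tau_k\tau_j)(\mathbf1\mathbf1^T-I)+(\tau_k-\tau_j)S\Bigr]x^j.
\end{equation}
At the stated point, $\ell^k_r=a_k\sum_ja_j(1-\tau_k\tau_j)(4\delta)^{2-j}$ for every $r$. Setting \eqref{eq:x} to zero determines the required values of $\ell^0,\ell^1,\ell^2$ in turn, and each is $1+O(\delta)$. At $\delta=0$ and $\tau=0$ these equations read $a_ka_2=1$, with the nondegenerate solution $(1,1,1)$. The implicit function theorem thus provides $a_k=1+o(1)$ for which the stated point is a zero.

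In logarithmic form the system is
\[
\frac{d}{dt}\log x^k_r=1-\ell^k_r+\frac{\tilde x^{k-1}_r}{x^k_r}\Bigl(\tfrac12\ell^{k-1}_r-\tfrac14\ell^k_r\Bigr).
\]
By \eqref{eq:ell}, its linearization splits into $3\times3$ blocks, one for $\mathbf1$ and one for each vector in an eigenbasis of $S$ on $\mathbf1^\perp$. In one block, let $\xi^k$ and $\Lambda^k$ be the variations of $\log x^k$ and $\ell^k$. Then
\begin{equation}\label{eq:lin}
\dot\xi^0=-\Lambda^0,\qquad\dot\xi^k=-\Lambda^k+\delta(\xi^{k-1}-\xi^k)+O(\delta^2\|\xi\|+\delta\|\Lambda\|)\quad(k=1,2).
\end{equation}

Consider the block of $\mathbf1$. The field is the identity plus a homogeneous quadratic map, so $(1,1,1)$ is an eigenvector with eigenvalue $-1$. Represent the quotient by this line using vectors with $\xi^2=0$. For these, \eqref{eq:ell} gives $\Lambda^k=4\delta\xi^1+o(\delta)\|\xi\|$, and the main term is the same for all $k$. By \eqref{eq:lin}, the induced map on the quotient is
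\[
\delta\begin{pmatrix}0&-1\\1&-2\end{pmatrix}+o(\delta).
\]
Both of its eigenvalues are $-\delta+o(\delta)$.

In a block where $S$ has eigenvalue $\ii\sqrt q$, \eqref{eq:ell} and $1/q=o(\delta)$ give $\Lambda=\ii\delta\xi^2(\theta,1,0)+o(\delta)\|\xi\|$. So the block is
\[
\delta\begin{pmatrix}0&0&-\ii\theta\\1&-1&-\ii\\0&1&-1\end{pmatrix}+o(\delta).
\]
The displayed matrix has characteristic polynomial $\lambda((\lambda+1)^2+\ii)+\ii\theta$. At $\theta=0$ its roots are $0$ and $-1\pm(1-\ii)/\sqrt2$. For small $\theta$ the first root is $-\theta(1+\ii)/2+O(\theta^2)$. We can therefore fix $\theta>0$ so that all three roots have negative real part. The blocks for $-\ii\sqrt q$ are the complex conjugates of these. Taking $q$ large makes every block stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KF}]
Fix $\theta,q,a_k$ as in Lemma~\ref{lem:core}, and fix any $m\ge4q$. At the sink of that lemma we have $\omega_{rs}>0$ and $\ell^k_r>P^k_{rs}\omega_{rs}$. So at $\beta=0$, the right sides of \eqref{eq:x} and \eqref{eq:y} have a common zero with $x,y>0$. Their derivative there is block triangular and invertible. By the implicit function theorem, this zero persists for small $\beta$, moves by $O(\beta)$, and stays positive. It gives a nonnegative zero $\zeta^*$ of $\zeta+Q(\zeta)$.

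In the coordinates $(x,y)$, the linearization at $\zeta^*$ is
\[
\begin{pmatrix}H+O(\beta)&O(\beta)\\O(\beta^{-1})&-\beta^{-1}\operatorname{diag}(\omega_{rs})+O(1)\end{pmatrix},
\]
where $H$ is the linearization at the sink of Lemma~\ref{lem:core}. Choose an inner product with $\langle\xi,H\xi\rangle\le-c\|\xi\|^2$. Along the linear flow of a variation $(\xi,\eta)$, the derivative of $\|\xi\|^2+\beta^2\|\eta\|^2$ is at most
\[
-c\|\xi\|^2+C\beta\|\xi\|\,\|\eta\|-c\beta\|\eta\|^2.
\]
This form is negative definite for small $\beta$. So $\zeta^*$ is a sink within the subspace where the $A$-rows vanish.

It remains to treat the transverse directions. Let $i=A^k_r$. Row $i$ of $\zeta^*$ vanishes, so by \eqref{eq:Q} the linearization of row $i$ involves only row $i$. It is triangular with respect to $\succ$, with diagonal entries $1-(G\zeta^*G)_{ji}$ for the lateral edges $ij$. If $j=B_r$, then $(G\zeta^*G)_{ji}\ge\beta^{-2}x^k_r$. If $j=A^l_s$ with $s\ne r$, then $(G\zeta^*G)_{ji}\ge\beta^{-1}P^l_{sr}x^k_r$. All diagonal entries are therefore negative for small $\beta$.

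Thus $\zeta^*$ is a sink of the full field. Lemma~\ref{lem:trap} provides a nonempty open set of positive matrices whose limits contain only forward edges. In each of these limits the candidates $B_r$ are pairwise incomparable.
\end{proof}

\end{document}
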